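\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pp}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DE}{\mathcal{E}}
\begin{document}

\begin{center}
{\bf EXACT MOMENT AND EXPONENTIAL INEQUALITIES}\\[2mm]
{\bf FOR ITERATED INTEGRALS OF MARTINGALES}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\footnotesize
For all $d\ge1$ and $p\ge2$ we find the best constant in the upper
Burkholder--Davis--Gundy (Carlen--Kr\'ee) $L^p$ inequality for the $d$-fold It\^o and
Stratonovich integrals of a continuous local martingale in $\R^N$. It does not depend
on $N$. It equals $h_d(z)/d!$ in the first case and $z^d/d!$ in the second, where $h_d$
is the Hermite polynomial and $z$ is the largest zero of the parabolic cylinder function
of order $dp$. For real continuous martingales and $p\ge1$ we also find the exact
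exponential moment of the quadratic variation that guarantees $L^p$ convergence of the
series for the Dol\'eans exponential. Its formula changes at $p=4/3$, and at $p=1$ the
constant is twice Novikov's. Related sharp bounds are given for quadratic variations
with lighter tails, and for discrete polynomial martingales with unit coefficients when
$p\ge2$.\par}

\vspace{4mm}
\noindent{\bf 1. Introduction. Notation. Statement of the problem.}
Let $(\Omega,F,\Pp)$ carry a filtration satisfying the usual conditions, and let
$Z=(Z_1,\dots,Z_N)$ be a continuous local martingale with $Z(0)=0$. We put
$A(t)=\sum_j\langle Z_j,Z_j\rangle_t$ and always assume that $A(\infty)<\infty$ almost
surely. The iterated It\^o and Stratonovich integrals (the two \emph{signatures} of $Z$)
are defined by $I_0=J_0=1$ and
\[
I_d(t)=\int_0^t I_{d-1}\otimes dZ,\qquad J_d(t)=\int_0^t J_{d-1}\otimes\circ\, dZ .
\]
They take values in $(\R^N)^{\otimes d}$, which we equip with the Euclidean norm
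$|\cdot|$. Thus $|I_d(t)|^2$ is the sum of the squares of all $N^d$ integrals
\[
\int_{0<t_1<\dots<t_d<t}dZ_{j_1}(t_1)\cdots dZ_{j_d}(t_d).
\]
These processes converge as $t\to\infty$. Inside a norm or an expectation, and whenever
we treat them as random variables, an omitted time argument means $t=\infty$. A finite
time interval is an equivalent setting, by a deterministic change of time. We write
$\|\eta\|_p=(\E|\eta|^p)^{1/p}$.

For real $\nu$ let $h_\nu(y)=e^{y^2/4}D_\nu(y)$, where $D_\nu$ is the parabolic cylinder
function. For $\nu=0,1,2,\dots$ these are the Hermite polynomials $1,\ y,\ y^2-1,\dots$
For $r\ge2$ let $z_r$ be the largest real zero of $h_r$. When $N=1$ one has the
classical formulas
\begin{equation}
I_d=\frac{A^{d/2}}{d!}\,h_d\Big(\frac{Z}{\sqrt A}\Big),\qquad J_d=\frac{Z^d}{d!},
\tag{1.1}
\end{equation}
\begin{equation}
\DE(wZ):=\exp\big(wZ-w^2A/2\big)=\sum_{d=0}^\infty w^dI_d,\qquad w\in\mathbb C. \tag{1.2}
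\end{equation}

In Section 5 of his paper on polynomial martingales, Ostrovsky [1] takes $N=1$, $p\ge2$
and starts from the inequality of Carlen and Kr\'ee [2],
\begin{equation}
\|I_d\|_p\le B(d,p)\,\|A^{1/2}\|_{dp}^{\,d}. \tag{1.3}
\end{equation}
He deduces (Theorem 12 there) that the series (1.2) for the Dol\'eans exponential
$\DE(Z)$ converges in a strong norm if the tail of $A^{1/2}$ decays like $\exp(-x^q)$
with $q>2$. For the borderline case $q=2$ he refers to [2].

{\bf We determine how far these results can be improved: we find the least constant in
(1.3) for $p\ge2$, in every dimension, and the exact form of the convergence statements
for $q=2$ and for $q>2$.}

Here are the two principal results.

\medskip\noindent{\bf Theorem 1.} {\it Let $d\ge1$, $p\ge2$ and $z=z_{dp}$. In every
dimension $N$,
\begin{equation}
\|I_d\|_p\le\frac{h_d(z)}{d!}\,\|A^{1/2}\|_{dp}^{\,d},\qquad
\|J_d\|_p\le\frac{z^d}{d!}\,\|A^{1/2}\|_{dp}^{\,d}. \tag{1.4}
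\end{equation}
Neither constant can be decreased, even for $N=1$.}

\medskip
For example, if $d=3$ and $p=2$, then $z=3.324\dots$ and the constants are $4.46\dots$
and $6.12\dots$ The symmetric part of $J_d$ is $Z^{\otimes d}/d!$, so
$|J_d|\ge|Z|^d/d!$. The second inequality in (1.4) therefore says that the whole tensor
$J_d$, with all its L\'evy areas, obeys the same sharp bound as its symmetric part.

For $p\ge1$ define
\begin{equation}
\lambda(p)=\begin{cases}p/(2-p),&1\le p\le4/3,\\[1mm]
\frac p2\big(\sqrt p+\sqrt{p-1}\,\big)^2,&p\ge4/3.\end{cases} \tag{1.5}
\end{equation}

\noindent{\bf Theorem 2.} {\it Let $p\ge1$ and $\lambda>0$.

1. In every dimension $N$ and for every $d$,
\[
\|I_d\|_p\le\big(\lambda(p)/\lambda\big)^{d/2}\,\big(\E e^{\lambda A}\big)^{1/p}.
\]

2. There is a real continuous martingale with $\E e^{\lambda A}<\infty$ and
\[
\limsup_{d\to\infty}\|I_d\|_p^{1/d}=\big(\lambda(p)/\lambda\big)^{1/2}.
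\]

3. The series $\sum_d I_d$ converges in $L^p$ for every real $Z$ with
$\E e^{\lambda A}<\infty$ if and only if $\lambda\ge\lambda(p)$.}

\medskip
In particular, Novikov's condition $\E e^{A/2}<\infty$ does not make the Picard
iterations for $\DE(Z)$ converge in $L^1$. The condition $\E e^{A}<\infty$ does, and no
smaller multiple of $A$ will do.

Section 4 treats the case $q>2$. We show that the exponent found in [1] is exact, and we
compute the critical constant. Section 5 gives the best constant in the analogue of (1.3)
for discrete time and $p\ge2$. That constant grows exponentially in $d$, so continuity is
essential for the factorial decay in (1.4).

We turn to earlier work. For $d=1$, $N=1$ Theorem 1 is due to Davis [3], and Wang [4]
studied the Hilbert-valued case with $d=1$. By (1.1), the Stratonovich inequality for
$N=1$ is also Davis's. Carlen and Kr\'ee [2] proved (1.3) and a reverse inequality for
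real martingales, with constants whose logarithms are asymptotic to $-(d/2)\log d$, and
applied them to the $L^p$ convergence of (1.2). Friz and Victoir [5] proved inequalities
of this type for the signature in $\R^N$, even in variation norms. Dimension-free
estimates that allow jumps are given by Friz and Zorin-Kranich [6]. The constants in
[5], [6] are not specified. We have not found the exact constants of (1.4) in the
literature, apart from cases that reduce to Davis's inequality.

The second expression in (1.5) is the known constant in the exponential moment condition
for $\DE(Z)\in L^p$, $p>1$; see [7]. At $p=1$ it becomes Novikov's constant $1/2$ [8].
By Theorem 2 the series needs strictly more when $1\le p<4/3$. The iteration of
stochastic integrals is studied for $BMO$ martingales in [9] and for bounded $A$ in [10].
Exponential moments of a stopping time are used in [11] to control the signature of a
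stopped Brownian motion.

Our upper bound uses the method of special functions of Davis [3] and Burkholder [12].
Our continuous examples use the classical square-root and linear stopping boundaries
[13], [3], [8]. The new difficulty is that for $N\ge2$ the norms $|I_k|$ and $|J_k|$ are
not functions of $(Z,A)$, so the problem does not reduce to optimal stopping on the line.
{\it We build a special function that is a sum of $d$ terms, one for each level of the
signature, and whose drift is bounded by a supermodular function. This forces the worst
case onto the curve (1.1) traced by a one-dimensional martingale.}

\vspace{4mm}
\noindent{\bf 2. Main results: moment estimates.}
We treat both kinds of integrals together. Fix $\theta\in\{0,1\}$, and let $A$ now be any
continuous adapted increasing process with $A(0)=0$ and $A(\infty)<\infty$. Put
$X_{-1}=0$ and $X_0=1$. Let $X_k=M_k+V_k$, $1\le k\le d$, be continuous semimartingales
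in finite-dimensional Euclidean spaces. Here $M_k$ is a local martingale, $V_k$ has
locally finite variation, and both start from zero. We call $(X_k)$ a
\emph{$\theta$-chain} if
\begin{equation}
d\langle M_k\rangle\le|X_{k-1}|^2\,dA,\qquad |dV_k|\le\tfrac\theta2\,|X_{k-2}|\,dA,
\qquad 1\le k\le d, \tag{2.1}
\end{equation}
where $\langle M_k\rangle$ is the sum of the quadratic variations of the coordinates. By
induction on $k$, each $X_k(t)$ converges as $t\to\infty$.

The It\^o integrals $(I_k)$ form a $0$-chain. The Stratonovich integrals $(J_k)$ form a
$1$-chain, because
\[
dJ_k=J_{k-1}\otimes dZ+\tfrac12J_{k-2}\otimes d\Gamma,\qquad
\Gamma=(\langle Z_i,Z_j\rangle)_{i,j}.
\]
Indeed, $d\Gamma/dA$ is positive semidefinite with trace one, so its Euclidean norm is at
most one.

Define polynomials $x_k$ by $x_k=0$ for $k<0$ and, for $k\ge0$,
\[
x_k(y)=h_k(y)/k!\quad(\theta=0),\qquad x_k(y)=y^k/k!\quad(\theta=1).
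\]
In both cases
\begin{equation}
x_k'=x_{k-1},\qquad kx_k=y\,x_{k-1}-(1-\theta)x_{k-2}. \tag{2.2}
\end{equation}
The inequalities (1.4) are contained in the following statement.

\medskip\noindent{\bf Theorem 3.} {\it Let $d\ge1$ and $p\ge2$. Every $\theta$-chain
satisfies}
\[
\|X_d\|_p\le x_d(z_{dp})\,\|A^{1/2}\|_{dp}^{\,d}.
\]

We need some notation and three lemmas. Put
\[
r=dp,\qquad z=z_r,\qquad \varphi(y)=e^{-y^2/2},\qquad L_\nu f=f''-yf'+\nu f .
\]
We use the standard facts [14, Chapter 12]
\[
L_\nu h_\nu=0,\qquad h_\nu'=\nu h_{\nu-1},\qquad h_\nu(y)\sim y^\nu\quad(y\to+\infty).
\]
Call a function on a right half-line \emph{tempered} if it is smooth and each of its
derivatives grows at most polynomially. For tempered $f$ and $g$, integration by parts
gives
\begin{equation}
\varphi(y)\,(fg'-gf')(y)=\int_y^\infty\varphi\,(gL_\nu f-fL_\nu g). \tag{2.3}
\end{equation}

Suppose that $\nu<r$ and that $a$ is the largest real zero of $h_\nu$. If $h_r$ were
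positive on $(a,\infty)$, then (2.3) would give
\[
0\le\varphi(a)h_r(a)h_\nu'(a)=(\nu-r)\int_a^\infty\varphi\,h_\nu h_r<0 .
\]
So $h_r$ has a zero to the right of $a$. Since $z_2=1$, it follows that $z$ exists, that
$z\ge1$, and that
\begin{equation}
h_\nu>0\quad\hbox{on }[z,\infty)\quad\hbox{for every }\nu<r. \tag{2.4}
\end{equation}
From now on the variable $y$ ranges over $[z,\infty)$. By (2.4) the polynomials
$x_0,\dots,x_d$ are positive there, and by (2.2) they are nondecreasing and satisfy
\begin{equation}
L_kx_k=\theta x_{k-2}\ge0. \tag{2.5}
\end{equation}
We put $c_k=x_k(z)$.

\medskip\noindent{\bf Lemma 1.} {\it Let $f>0$ and $g\ge0$ be tempered, and let
$L_\nu f\ge0\ge L_\nu g$ for some $\nu$. Then $g/f$ is nondecreasing.}

\medskip\noindent{\bf Proof.} The right side of (2.3) is nonnegative. $\square$

\medskip\noindent{\bf Lemma 2.} {\it Put $g_{d+1}=g_{d+2}=0$. There are tempered
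functions $g_1,\dots,g_d$ on $[z,\infty)$ with the following properties.

1. $L_{r-k}\,g_k+2g_{k+1}'+\theta g_{k+2}=0$ for $1\le k\le d$.

2. The functions $g_k$ and $w_k:=g_k'/x_{k-1}$ are nonnegative and nondecreasing.

3. $g_k(z)=0$ for $k<d$. Moreover $g_d\ge p\,x_d^{\,p-1}$, with equality at $z$.}

\medskip\noindent{\bf Proof.} Let $g_d$ be the positive multiple of $h_{r-d}$ for which
$g_d(z)=pc_d^{\,p-1}$. Since $r-d=(p-1)d$ and $p\ge2$, (2.5) gives
\[
L_{r-d}\big(x_d^{\,p-1}\big)=(p-1)x_d^{\,p-2}L_dx_d+(p-1)(p-2)x_d^{\,p-3}x_{d-1}^2\ge0 .
\]
By Lemma 1 the ratio $g_d/x_d^{\,p-1}$ is nondecreasing. Hence $g_d\ge p\,x_d^{\,p-1}$.

We now go down from $k=d$ to $k=1$. Suppose that property 2 holds for all indices larger
than $k$. Then
\[
f:=2g_{k+1}'+\theta g_{k+2}
\]
is tempered, nonnegative and nondecreasing. Indeed, $f=0$ if $k=d$, and
$g_{k+1}'=w_{k+1}x_k$ if $k<d$. Put $h=h_{r-k}$. By (2.4), both $h$ and
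$h'=(r-k)h_{r-k-1}$ are positive. If $k<d$, define
\[
g_k(y)=h(y)\int_z^y\frac1{\varphi(a)h^2(a)}
\Big(\int_a^\infty\varphi\,h\,f\Big)\,da .
\]
The identity $L_{r-k}(hv)=(\varphi h^2v')'/(\varphi h)$ shows that $L_{r-k}g_k=-f$.
Clearly $g_k(z)=0$. The functions $g_k$ and $g_k'$ grow at most polynomially, and the
differential equation gives the same for the higher derivatives. For every $k\le d$ we
have $g_k\ge0$ and $g_k'\ge0$.

It remains to show that $w_k$ is nondecreasing. Differentiating the equation for $g_k$,
we get
\[
L_{r-k-1}\,g_k'=-f'\le0 .
\]
Since $r\ge2d\ge2k$, (2.5) gives
\[
L_{r-k-1}\,x_{k-1}=(r-2k)x_{k-1}+\theta x_{k-3}\ge0 .
\]
Now apply Lemma 1. $\square$

\medskip
For $1\le k\le d$ the polynomial $x_k$ is an increasing bijection of $[z,\infty)$ onto
$[c_k,\infty)$. Define $u_k:[0,\infty)\to\R$ by
\[
u_k(x_k(y))=\int_z^yg_k\,x_{k-1}\qquad(y\ge z),
\]
and, for $0\le s\le c_k$, by
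\[
u_k(s)=0\quad(k<d),\qquad u_d(s)=s^p-c_d^{\,p}.
\]
By property 3 of Lemma 2, $u_k\in C^1$ and $u_k'(0)=0$. Let $u_k''$ denote the
\emph{right} derivative of $u_k'$. Then
\[
u_k'(x_k(y))=g_k(y),\qquad u_k''(x_k(y))=w_k(y).
\]
The function $u_k''$ is nonnegative, right-continuous and nondecreasing on $[0,\infty)$.
Only the point $c_d$ for $k=d$ needs comment. We have $u_d'(s)\ge ps^{p-1}$ for
$s\ge c_d$, with equality at $c_d$, so $u_d''(c_d)\ge p(p-1)c_d^{\,p-2}$. Also, for all
$s\ge0$,
\begin{equation}
u_k(s)\ge0\quad(k<d),\qquad u_d(s)\ge s^p-c_d^{\,p}. \tag{2.6}
\end{equation}

\noindent{\bf Lemma 3.} {\it Put $s_{-1}=0$ and $s_0=1$. For all $s_1,\dots,s_d\ge0$,}
\[
H(s_1,\dots,s_d):=\sum_{k=1}^d\Big[\,r\,u_k(s_k)-ks_ku_k'(s_k)
+u_k''(s_k)s_{k-1}^2+\theta u_k'(s_k)s_{k-2}\Big]\le0 .
\]

\noindent{\bf Proof.} {\it Step 1: reduction.} The function $ru_k(s)-ksu_k'(s)$ is
constant on $[0,c_k]$. For $k=d$ this uses $r=dp$. The other terms of $H$ are
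nondecreasing in every variable. So replacing each $s_k$ by $\max(s_k,c_k)$ does not
decrease $H$, and we may write $s_k=x_k(y_k)$ with $y_k\ge z$. Then $H$ becomes the
smooth function
\begin{align*}
G(y_1,\dots,y_d)=\sum_{k=1}^d\Big[\,&r\,u_k(x_k(y_k))-k\,x_k(y_k)g_k(y_k)\\
&+w_k(y_k)\,x_{k-1}^2(y_{k-1})+\theta g_k(y_k)\,x_{k-2}(y_{k-2})\Big]
\end{align*}
on $[z,\infty)^d$. No variables $y_0$, $y_{-1}$ occur, since $x_0=1$ and $x_{-1}=0$.
Each term involving two variables is a product of nondecreasing functions of them.
Therefore
\begin{equation}
\partial_j\partial_kG\ge0\qquad(j\ne k). \tag{2.7}
\end{equation}

{\it Step 2: the gradient vanishes on the diagonal.} At the point $(y,\dots,y)$,
\begin{align*}
\partial_kG={}&(r-k)g_kx_{k-1}-kx_kg_k'+w_k'x_{k-1}^2+\theta g_k'x_{k-2}\\
&+2g_{k+1}'x_{k-1}+\theta g_{k+2}x_{k-1}.
\end{align*}
Here $w_k'x_{k-1}^2=g_k''x_{k-1}-g_k'x_{k-2}$. By (2.2) and Lemma 2,
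\[
\partial_kG=x_{k-1}\big(L_{r-k}g_k+2g_{k+1}'+\theta g_{k+2}\big)=0 .
\]
In particular $G(y,\dots,y)$ is a constant $\gamma$.

{\it Step 3: $\gamma=0$.} The function $u(y)=\sum_ku_k(x_k(y))$ is tempered, $u(z)=0$,
and $u'=\sum_kg_kx_{k-1}$. By (2.2),
\[
L_ru=\sum_{k=1}^d\big[\,r\,u_k(x_k)+g_k'x_{k-1}+g_k(\theta x_{k-2}-kx_k)\big]
=G(y,\dots,y)=\gamma .
\]
Apply (2.3) with $f=h_r$, $g=u$, $\nu=r$ and $y=z$. Both functions vanish at $z$, so
$\gamma\int_z^\infty\varphi h_r=0$. As $h_r>0$ on $(z,\infty)$, we get $\gamma=0$.

{\it Step 4: the maximum is on the diagonal.} Fix $y_1,\dots,y_d\ge z$. The function
$\psi(v)=G(y_1\wedge v,\dots,y_d\wedge v)$, $v\ge z$, is continuous and piecewise smooth,
and $\psi(z)=0$. If $v$ differs from all the $y_k$, then (2.7) and Step 2 give
\[
\psi'(v)=\sum_{k:\,y_k>v}\partial_kG(y_1\wedge v,\dots,y_d\wedge v)
\le\sum_{k:\,y_k>v}\partial_kG(v,\dots,v)=0 .
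\]
Hence $G(y_1,\dots,y_d)=\psi(\max_ky_k)\le0$. $\square$

\medskip\noindent{\bf Proof of Theorem 3.} For $\varepsilon>0$ let $u_{k,\varepsilon}$
have the same value and derivative at $0$ as $u_k$, and let
\[
u_{k,\varepsilon}''(s)=\frac1\varepsilon\int_s^{s+\varepsilon}u_k'' .
\]
This second derivative is continuous, nonnegative and nondecreasing, so
$0\le u_{k,\varepsilon}'(s)/s\le u_{k,\varepsilon}''(s)$. Consequently
$\xi\mapsto u_{k,\varepsilon}(|\xi|)$ is a $C^2$ function on Euclidean space. Its
gradient has norm $u_{k,\varepsilon}'(|\xi|)$, and its Hessian is at most
$u_{k,\varepsilon}''(|\xi|)$ times the identity. Let $H_\varepsilon$ be the function $H$
formed from the $u_{k,\varepsilon}$. As $\varepsilon\to0$ we have
$u_{k,\varepsilon}\to u_k$ and $H_\varepsilon\to H$ at every point, boundedly on bounded
sets.

Fix $\delta>0$ and consider the processes
\[
T=\delta+A,\qquad s_k=|X_k|\,T^{-k/2},\qquad
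U_\varepsilon=T^{r/2}\sum_{k=1}^du_{k,\varepsilon}(s_k).
\]
It\^o's formula and (2.1) give
\[
dU_\varepsilon\le d(\hbox{local martingale})
+\tfrac12T^{r/2-1}H_\varepsilon(s_1,\dots,s_d)\,dA .
\]
Let $\tau_n$ be the first time when $A+\sum_k|X_k|\ge n$. The local martingale stopped
at $\tau_n$ has bounded quadratic variation. Take expectations at $\tau_n$ and let
$\varepsilon\to0$. Bounded convergence and Lemma 3 yield
\[
\E\Big[T^{r/2}\sum_{k=1}^du_k(s_k)\Big](\tau_n)\le\delta^{r/2}\sum_{k=1}^du_k(0)\le0 .
\]
By (2.6),
\[
\E|X_d(\tau_n)|^p\le c_d^{\,p}\,\E\big(\delta+A(\tau_n)\big)^{r/2}.
\]
Let $\delta\to0$, and then let $n\to\infty$ using Fatou's lemma. $\square$

\medskip\noindent{\it Lower bounds in Theorem 1.} Let $W$ be a real Brownian motion, and
put
\[
D=\{W(1)>z\},\qquad \sigma=\inf\{t\ge1:W(t)\le z\sqrt t\,\}.
\]
Then $\sigma<\infty$, and $\sigma=1$ outside $D$.

We claim that $\E\sigma^{r/2}=\infty$. Since $L_rh_r=0$, the process
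\[
Y(t)=\mathbf 1_D\,t^{r/2}h_r\big(W(t)/\sqrt t\,\big),\qquad 1\le t\le\sigma,
\]
is a local martingale. It satisfies $0\le Y(t)\le C|W(t)|^r$ and $Y(\sigma)=0$. If
$\E\sigma^{r/2}$ were finite, the Burkholder--Davis--Gundy inequality would make $Y$
uniformly integrable. This is impossible, because $\E Y(1)>0$.

Let $Z$ be $W$ stopped at $\sigma\wedge n$, and let $X_d$ be $I_d$ or $J_d$ according as
$\theta=0$ or $1$. On $D$ we have $Z\ge z\sqrt A$, so (1.1) and the monotonicity of $x_d$
give $X_d\ge c_dA^{d/2}$. Outside $D$ we have $A=1$. Thus
\[
\E|X_d|^p\ge c_d^{\,p}\,\big(\E A^{r/2}-1\big).
\]
Here $\E A^{r/2}$ is finite and tends to infinity with $n$. So $c_d$ cannot be decreased,
and Theorem 1 is proved. $\square$

\medskip\noindent{\bf Remark 1.} It is shown in [2] that $z_r\le2\sqrt r$. Hence both
constants in (1.4) are at most $(2e)^d(p/d)^{d/2}$, which is the order used in [1]. The
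explicit value $(1+1/p)^d(dp)^{d/2}/d!$ printed in [1, (5.3)] is too small. For $d=1$,
$p=6$ it equals $2.85\dots$, whereas $z_6=3.32\dots$

\medskip\noindent{\bf Remark 2.} Some restriction on $p$ is necessary in Theorem 1. For
$d=2$, $p=1$ the two formulas would give $0$ and $1/2$. The first value is plainly wrong.
The second fails for planar Brownian motion stopped at time $1$, where
$\E|Z|^2/2=\E A/2$ and the L\'evy area makes $|J_2|>|Z|^2/2$. We do not determine the
best constants for $p<2$, nor those in the reverse inequality of [2].

\vspace{4mm}
\noindent{\bf 3. Exponential estimates.}
We return to the notation of Section 1 and prove Theorem 2. The next lemma is the usual
H\"older argument for stochastic exponentials, applied to the vector formed by all the
levels of the signature.

\medskip\noindent{\bf Lemma 4.} {\it Let $p\ge1$, $\rho>0$, $s\ge2$ and $s>p$. Then for
all $N$ and $d$,}
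\begin{equation}
\rho^d\|I_d\|_p\le\big(\E e^{\mu A}\big)^{1/p-1/s},\qquad
\mu=\rho^2\,\frac{p\,s(s-1)}{2(s-p)}. \tag{3.1}
\end{equation}

\noindent{\bf Proof.} The local martingale $X=(\rho^kI_k)_{0\le k\le d}$ satisfies
$|X(0)|=1$ and $d\langle X\rangle\le\rho^2|X|^2\,dA$. For $s\ge2$ the Hessian of
$|\xi|^s$ is at most $s(s-1)|\xi|^{s-2}$ times the identity. Put $b=\rho^2s(s-1)/2$. By
It\^o's formula, $|X|^se^{-bA}$ is a nonnegative local supermartingale, so its terminal
expectation is at most one. H\"older's inequality gives
\[
\E|X|^p=\E\Big[\big(|X|^se^{-bA}\big)^{p/s}e^{bAp/s}\Big]
\le\big(\E e^{bpA/(s-p)}\big)^{1-p/s}.\qquad\square
\]

\noindent{\bf Proof of Theorem 2, part 1.} Take $s=\max\{2,\ p+\sqrt{p(p-1)}\}$. This
equals $2$ exactly when $p\le4/3$, and in both ranges (3.1) gives $\mu=\rho^2\lambda(p)$.
Choose $\rho^2=\lambda/\lambda(p)$. $\square$

\medskip
In the rest of this section $N=1$ and $v=\sqrt{2\lambda(p)}$. If $p\le4/3$, then
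$v^2=2p/(2-p)\le4$. If $p\ge4/3$, then $v=p+\sqrt{p(p-1)}\ge2$. In both cases $v>p$, and
direct substitution shows that
\begin{equation}
\max_{0\le a\le1}p\big(av-a^2+\tfrac12\big)=\lambda(p),
\quad\hbox{attained at }a_0=\min(1,v/2). \tag{3.2}
\end{equation}
If $w$ is a complex number with $|w|=1$ and real part $a$, then for $\rho>0$
\begin{equation}
\log|\DE(\rho wZ)|=\rho aZ-\rho^2\big(a^2-\tfrac12\big)A. \tag{3.3}
\end{equation}
So the change of formula at $p=4/3$ occurs where the worst point $w$ of the unit circle
leaves the real axis.

\medskip\noindent{\it Lower bounds (Theorem 2, part 2).} Multiplying $Z$ by a constant,
we may assume that $\lambda=\lambda(p)=v^2/2$. Let $Z$ be Brownian motion stopped at
\[
\sigma=\inf\{t:W(t)=vt-1\}.
\]
The density of $A=\sigma$ is $(2\pi t^3)^{-1/2}\exp(-(vt-1)^2/(2t))$. Hence
$\E e^{\mu A}<\infty$ if and only if $\mu\le\lambda$.

Take $w$ on the unit circle with real part $a_0$. Since $Z=vA-1$, formula (3.3) gives
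\[
|\DE(\rho wZ)|^p=e^{-p\rho a_0}\,e^{m(\rho)A},\qquad
m(\rho)=p\big(\rho a_0v-\rho^2(a_0^2-\tfrac12)\big).
\]
By (3.2), $m(1)=\lambda$. Also $m'(1)=p\,(a_0(v-2a_0)+1)>0$. Thus
$\DE(\rho wZ)\notin L^p$ for all $\rho>1$ close to $1$. By (1.2),
$\sum_d\rho^d\|I_d\|_p=\infty$ for such $\rho$, so $\limsup\|I_d\|_p^{1/d}\ge1$. Part 1
gives the opposite inequality. $\square$

\medskip\noindent{\bf Proof of Theorem 2, part 3.} If $\lambda<\lambda(p)$, the terms of
the series are unbounded in $L^p$ for the martingale of part 2. It remains to prove
convergence when $\lambda=\lambda(p)$ and $K:=\E e^{\lambda A}<\infty$. The series
converges almost surely, so it is enough to dominate its partial sums in $L^p$. Put
\[
\Lambda=\max_{|w|=1}|\DE(wZ)|\ge1,\qquad \ell=\log(e+|Z|+A).
\]

{\it Step 1: the partial sums.} The classical bound for the Lebesgue constants gives
\[
\Big|\sum_{d\le n}I_d\Big|\le C\log(n+2)\,\Lambda .
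\]
Cauchy's estimate on the circle $|w|=2$ gives $|I_d|\le2^{-d}e^{2(|Z|+A)}$. Hence
$\sum_{d>n_0}|I_d|\le1$ for $n_0=\lceil3(|Z|+A)\rceil$. Therefore
\begin{equation}
\sup_n\Big|\sum_{d\le n}I_d\Big|\le C\ell\Lambda. \tag{3.4}
\end{equation}

{\it Step 2: a bound for $\Lambda$.} By (3.3), $p\log\Lambda=\phi(|Z|)$, where
\[
\phi(x)=p\max_{0\le a\le1}\big(ax-(a^2-\tfrac12)A\big).
\]
This function is convex and $p$-Lipschitz. We have $\phi(0)=pA/2$, and
$\phi(vA)=\lambda A$ by (3.2). Put $\eta_1=(\lambda-p/2)/v$ and $\eta_2=p$; both numbers
lie in $(0,v)$. Then $\phi(x)\le\lambda A+\eta_j(x-vA)$, with $j=1$ for $0\le x\le vA$
and $j=2$ for $x\ge vA$. Moreover
\[
e^{\lambda A+v(|Z|-vA)}\le R:=\DE(vZ)+\DE(-vZ).
\]
It follows that
\[
\Lambda^p\le\sum_{j=1}^2\big(e^{\lambda A}\big)^{1-\eta_j/v}R^{\,\eta_j/v}.
\]
By H\"older's inequality, the right side of (3.4) belongs to $L^p$ as soon as
\begin{equation}
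\E[\ell^mR]<\infty\qquad\hbox{for every }m>0. \tag{3.5}
\end{equation}

{\it Step 3: proof of (3.5).} By symmetry it suffices to consider the term $\DE(vZ)$.
Since $\E e^{v^2A/2}=K<\infty$, Novikov's criterion [8] shows that
$d\widetilde\Pp=\DE(vZ)\,d\Pp$ is a probability measure. By Girsanov's theorem,
$Y=Z-vA$ is a $\widetilde\Pp$-local martingale with quadratic variation $A$. For every
stopping time $\tau$,
\[
\widetilde\E\,e^{-vY(\tau)}=\E\,e^{\lambda A(\tau)}\le K .
\]
If $Y$ is bounded up to time $\tau$, then $\widetilde\E Y(\tau)=0$, and so
\[
\widetilde\E|Y(\tau)|=2\,\widetilde\E\,Y(\tau)^-\le2K/v .
\]
Doob's inequality now gives $\widetilde\Pp(\sup_t|Y(t)|>x)\le2K/(vx)$. Hence
$\widetilde\E\sup_t|Y(t)|^{1/2}<\infty$. The Burkholder--Davis--Gundy inequality for
continuous local martingales, with exponent $1/2$, yields $\widetilde\E A^{1/4}<\infty$.
Thus $\widetilde\E(|Z|+A)^{1/4}<\infty$, which implies (3.5). $\square$

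\vspace{4mm}
\noindent{\bf 4. Application to the spaces $\Psi(C,\beta)$.}
Following [1], let $\Psi(C,\beta)$ be the space with the norm
\[
|||\eta|||_{C,\beta}=\sup_{p\ge1}\|\eta\|_p\exp(-Cp^\beta).
\]
Fix $q\in(2,\infty)$ and assume that
\begin{equation}
\Pp(A^{1/2}>x)\le\exp(-x^q),\qquad x>0. \tag{4.1}
\end{equation}
Up to scaling, this is the hypothesis used in the proof of Theorem 12 of [1]. That
theorem states that, for $N=1$, the series $\sum I_d$ converges absolutely in
$\Psi(C,\beta)$ with $\beta=(q+2)/(q-2)$ and some $C$. Put
\[
\beta=\frac{q+2}{q-2},\qquad a=\frac q{q-2},\qquad \kappa=1+\frac2q,\qquad
C_q=\frac1\beta\Big(\frac{\kappa^2}2\Big)^{a}.
\]
Note that $\beta=2a-1=a\kappa$ and $2/\kappa-1=1/\beta$.

\medskip\noindent{\bf Theorem 4.} {\it If $C>C_q$, then $\sum_d|||I_d|||_{C,\beta}$ is
bounded uniformly over all $N$ and all $Z$ satisfying (4.1). If $C<C_q$, then
$|||\DE(Z)|||_{C,\beta}$ is unbounded over the real martingales satisfying (4.1).}

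\medskip\noindent{\bf Proof.} By (4.1) and Laplace's method, as $\mu\to\infty$,
\[
\E e^{\mu A}\le1+\mu\int_0^\infty e^{\mu t-t^{q/2}}dt
=\exp\Big((1+o(1))\,\frac1a\Big(\frac2q\Big)^{a-1}\mu^a\Big).
\]
Fix $\rho>1$ with $C_q\rho^{2a}<C$. For $p\ge2$ apply Lemma 4 with $s=\kappa p$. Then
$\mu\le q\kappa^2\rho^2p^2/4$ and $1/p-1/s=2/(q\kappa p)$. We obtain
\[
\rho^d\|I_d\|_p\le\exp\big((1+o(1))\,C_q\rho^{2a}p^\beta\big),\qquad p\to\infty,
\]
uniformly in $d$, $N$ and $Z$. Since $\|I_d\|_p$ increases with $p$, it follows that
$|||I_d|||_{C,\beta}\le C'\rho^{-d}$, where $C'$ depends only on $q$, $C$ and $\rho$.

For the lower bound fix a large $p$ and put
\[
v=\kappa p,\qquad T=(v^2/2)^{a-1},\qquad u=v^2T/2=(v^2/2)^a,
\]
\[
\sigma=T\wedge\inf\{t:W(t)\le vt-\sqrt T\,\}.
\]
Let $\chi\in\{0,1\}$ be known at time zero and independent of $W$, with
$\Pp(\chi=1)=e^{-v\sqrt T}=e^{-\sqrt{2u}}$. Take $Z(t)=\chi W(t\wedge\sigma)$. Then
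$A\le T$. For $t<T$, Chernoff's bound gives
\[
\Pp(A>t)\le e^{-v\sqrt T}\,\Pp\big(W(t)>vt-\sqrt T\,\big)\le e^{-v^2t/2}\le e^{-t^{q/2}},
\]
because $T^{q/2-1}=v^2/2$. So (4.1) holds.

By the Cameron--Martin formula and Brownian scaling, the event
\[
\Big\{\chi=1,\ \sup_{t\le T}|W(t)-vt|<\sqrt T\Big\}
\]
has probability at least $c\exp(-u-2\sqrt{2u})$, where $c>0$ is an absolute constant. On
this event $\sigma=T$, and
\[
p\log\DE(Z)\ge p\big(vT-\sqrt T-T/2\big)=(2/\kappa-o(1))\,u .
\]
Therefore
\[
\log\|\DE(Z)\|_p\ge(2/\kappa-1-o(1))\,u/p=(C_q-o(1))\,p^\beta .
\]
Letting $p\to\infty$ completes the proof. $\square$

\vspace{4mm}
\noindent{\bf 5. Application to polynomial martingales in discrete time.}
For $m=1,\dots,d$ let $\xi(i,m)$, $1\le i\le n$, be real martingale differences with
respect to one filtration. The discrete counterpart of $I_d$ is the polynomial martingale
of [1] with unit coefficients. We write
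\[
Q_k(j)=\sum_{1\le i_1<\dots<i_k\le j}\ \prod_{m=1}^k\xi(i_m,m),\qquad
S_m=\Big(\sum_{i=1}^n\xi^2(i,m)\Big)^{1/2}.
\]

\noindent{\bf Theorem 5.} {\it For $d\ge1$ and $p\ge2$,
\begin{equation}
\|Q_d(n)\|_p\le\Big(1-\frac1p\Big)\frac{(dp)^d}{d!}\prod_{m=1}^d\|S_m\|_{dp}. \tag{5.1}
\end{equation}
No smaller constant is valid for all $n$, even when the $d$ sequences coincide.}

\medskip
The case $d=1$ is Burkholder's theorem [12]. The upper bound below is a direct iteration
of it, and the example is modelled on his. The point is that the iteration loses nothing.

\medskip\noindent{\bf Proof.} Burkholder's inequality states that
$\|f_n\|_s\le(s-1)\|S(f)\|_s$ for $s\ge2$, where $f$ is a martingale and $S(f)$ is its
square function. With Doob's inequality it gives $\|f^*\|_s\le s\|S(f)\|_s$ for the
maximal function $f^*$. Put $r=dp$ and $Q_0^*=1$. The square function of $Q_k$ is at most
$Q_{k-1}^*S_k$. By H\"older's inequality,
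\[
\|Q_k^*\|_{r/k}\le\frac rk\,\|Q_{k-1}^*\|_{r/(k-1)}\,\|S_k\|_r\qquad(k<d),
\]
\[
\|Q_d(n)\|_p\le(p-1)\,\|Q_{d-1}^*\|_{r/(d-1)}\,\|S_d\|_r .
\]
The product of the constants is $(p-1)r^{d-1}/(d-1)!$, which is the constant in (5.1).

{\it Lower bound.} Fix $\delta>0$ and put $\varkappa=(1+r\delta)^{-1/r}$. Let $\tau$ be a
random variable with $\Pp(\tau=j)=r\delta\varkappa^{rj}$, $j\ge1$, so that
$\Pp(\tau>j)=\varkappa^{rj}$. For all $m$ take
\[
\xi(i,m)=\varkappa^{-i}\big(\delta\,\mathbf 1_{\{\tau>i\}}
-r^{-1}\mathbf 1_{\{\tau=i\}}\big).
\]
These are martingale differences in their natural filtration, since
$\Pp(\tau=i)=r\delta\,\Pp(\tau>i)$. Let $e_k^{(j)}$ be the $k$-th elementary symmetric
function of the numbers $\delta\varkappa^i$, $1\le i<j$, and let $e_k$ be its limit as
$j\to\infty$. On the event $\{\tau=j\}$, $j\le n$, we have
\[
\varkappa^{jd}Q_d(n)=e_d^{(j)}-r^{-1}e_{d-1}^{(j)},\qquad
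\varkappa^{2j}S_1^2=r^{-2}+\sum_{1\le i<j}(\delta\varkappa^i)^2 .
\]
The event $\{\tau>n\}$ contributes $O(1)$ to $\E|Q_d(n)|^p$ and to $\E S_1^r$ as
$n\to\infty$. Dividing these two expectations by $nr\delta$ and taking Ces\`aro limits,
we get
\[
\lim_{n\to\infty}\frac{\|Q_d(n)\|_p}{\|S_1\|_r^d}
=\frac{|e_d-r^{-1}e_{d-1}|}{\big(r^{-2}+\sum_{i\ge1}(\delta\varkappa^i)^2\big)^{d/2}} .
\]
As $\delta\to0$, the sum of the numbers $\delta\varkappa^i$ tends to $1$ and the sum of
their squares tends to $0$. Hence $e_k\to1/k!$, and the last ratio tends to
\[
r^d\Big(\frac1{d!}-\frac1{r\,(d-1)!}\Big)=\Big(1-\frac1p\Big)\frac{r^d}{d!}.
\qquad\square
\]

\noindent{\bf Remark 3.} For fixed $p\ge2$ the constant in (5.1) is asymptotic to
$(1-1/p)(ep)^d/\sqrt{2\pi d}$ as $d\to\infty$. So the factor $d^{-d/2}$, on which the
proof of Theorem 12 of [1] rests, is entirely absent for martingales with jumps.

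\vspace{5mm}
\begin{center}REFERENCES\end{center}

{\small\parindent=0pt\parskip=4pt

[1] {\sc Ostrovsky E.I.} (2004) Bide-side exponential and moment inequalities for tails
of distributions of polynomial martingales. arXiv:math/0406532.

[2] {\sc Carlen E., Kr\'ee P.} (1991) $L^p$ estimates on iterated stochastic integrals.
Ann. Probab., {\bf 19}, 354--368.

[3] {\sc Davis B.} (1976) On the $L^p$ norms of stochastic integrals and other
martingales. Duke Math. J., {\bf 43}, 697--704.

[4] {\sc Wang G.} (1991) Sharp square-function inequalities for conditionally symmetric
martingales. Trans. Amer. Math. Soc., {\bf 328}, 393--419.

[5] {\sc Friz P., Victoir N.} (2006) The Burkholder--Davis--Gundy inequality for enhanced
martingales. arXiv:math/0608783.

[6] {\sc Friz P., Zorin-Kranich P.} (2020) Rough semimartingales and $p$-variation
estimates for martingale transforms. arXiv:2008.08897.

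[7] {\sc Grigelionis B., Mackevi\v cius V.} (2003) The finiteness of moments of a
stochastic exponential. Statist. Probab. Lett., {\bf 64}, 243--248.

[8] {\sc Novikov A.A.} (1972) On an identity for stochastic integrals. Theory Probab.
Appl., {\bf 17}, 717--720.

[9] {\sc Delbaen F., Tang S.} (2010) Harmonic analysis of stochastic equations and
backward stochastic differential equations. Probab. Theory Related Fields, {\bf 146},
291--336.

[10] {\sc Cont R., Khaledian A.} (2026) A stochastic Taylor expansion for functionals of
continuous martingales. arXiv:2612.01315.

[11] {\sc Zhao G.} (2026) Stochastic operator algebras: intrinsic cumulant geometry.
arXiv:2606.29292.

[12] {\sc Burkholder D.L.} (1988) Sharp inequalities for martingales and stochastic
integrals. Ast\'erisque, {\bf 157--158}, 75--94.

[13] {\sc Shepp L.A.} (1967) A first passage problem for the Wiener process. Ann. Math.
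Statist., {\bf 38}, 1912--1914.

[14] {\sc Olver F.W.J., Lozier D.W., Boisvert R.F., Clark C.W.}, eds. (2010) NIST
Handbook of Mathematical Functions. Cambridge University Press.
\par}

\end{document}
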